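\documentclass[preprint, 12pt]{elsarticle}

\usepackage{amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newdefinition{dfn}{Definition}
\newproof{pf}{Proof}

\newcommand{\cnf}{\mathsf{CNF}}
\newcommand{\dnf}{\mathsf{DNF}}
\newcommand{\E}{\mathbb{E}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On the Number of Prime Implicants of $k$-$\dnf$s}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Write $p(n,k)$ for the largest number of prime implicants of a $k$-$\dnf$ on $n$ variables, or equivalently of prime implicates of a $k$-$\cnf$. We prove that $p(n,k)=3^{n-\Theta(\sqrt n)}$ for every fixed $k\ge 4$, and that $3^{n-O(\sqrt{n\log n})}\le p(n,3)\le 3^{n-\Omega(\sqrt n)}$. We also show that a $\dnf$ of polynomial size and logarithmic width can have $3^n/n^{O(1)}$ prime implicants, and that logarithmic width is necessary for this.
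\end{abstract}

\end{frontmatter}

\section{Introduction}

The {\it prime implicants} of a Boolean function are the inclusion-maximal subcubes on which it equals 1. Chandra and Markowsky \cite{cm} showed that a function of $n$ variables has $O(3^n/\sqrt n)$ of them, and that a certain symmetric function has $\Omega(3^n/n)$. That function has no small $\cnf$ or $\dnf$, so one may ask how many prime implicants a simple formula can have. For a $\dnf$ with $s$ terms and arbitrarily many variables the answer is $2^s-1$ (see \cite{sst}). This bound exceeds $3^n$ already when there are $2n$ terms.

Talebanfard \cite{tal} raised the question for formulas of bounded width. Let $m(n,k)$ be the largest number of prime implicants of a $k$-$\cnf$ on $n$ variables. He proved that $m(n,2)=\Theta(3^{n/3})$, and that $m(n,k)\ge 3^{(1-O(\log k/k))n}$ for large $k$. Moss\'e, Sha and Tan \cite{mst} later extended the Satisfiability Coding Lemma \cite{ppz} to implicants and obtained $m(n,k)\le n\,3^{(1-\Omega(1/k))n}$. Thus bounding the width of a $\cnf$ saves an exponential factor.

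In this paper we study the other normal form. The prime implicants of a $k$-$\dnf$ are the negations of the prime {\it implicates} of a $k$-$\cnf$, that is, of the minimal clauses that follow from it. For $k=2$ there are only $O(n^2)$ of them, because resolution never produces a longer clause. For $k\ge3$ we know of no earlier upper bound in terms of $n$ that beats the bound for all functions, and of no earlier polynomial-size $\dnf$ with more than $2^n$ prime implicants. We show that no exponential saving is possible, and for fixed $k\ge4$ we determine the order of the exponent in the saving that remains.

We first fix some terminology. A {\it restriction} $\rho\in\{0,1,*\}^n$ leaves the variables marked $*$ {\it free} and {\it fixes} the others. We write $|\rho|$ for the number of fixed variables and identify $\rho$ with its subcube. Two restrictions {\it meet} if their subcubes intersect. A restriction on which $f$ is identically 1 is an {\it implicant} of $f$, and it is prime if freeing any one variable destroys this property. A $k$-$\cnf$ or $k$-$\dnf$ has at most $k$ literals, on distinct variables, in each clause or term. An implicant of a $\cnf$ makes some literal true in every clause. If it is prime, then each fixed variable $v$ has a {\it critical clause}, in which the literal on $v$ is the only one made true. We use the same term for satisfying assignments. Logarithms are binary, and implied constants are absolute unless $k$ is said to be fixed.

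Let $p(n,k)$ be the largest number of prime implicants of a $k$-$\dnf$ on $n$ variables, and define the {\it saving} $\delta(n,k)$ by
\[
p(n,k)=3^n\,2^{-\delta(n,k)}.
\]
Since variables may be left unused, $p(n,k)$ is nondecreasing in $n$.

Our constructions rest on one observation. A $\cnf$ $F(x,y)$ is an {\it encoding} of $\neg g$, with {\it auxiliary variables} $y$, if $g(x)=0$ exactly when $F(x,y)=1$ for some $y$. In that case $\rho$ is an implicant of $g$ if and only if $(\rho,*,\ldots,*)$ is an implicant of the $\dnf$ $\neg F$. Hence
\begin{equation}\label{enc}
\neg F \text{ has at least as many prime implicants as } g.
\end{equation}
Recall that a fan-in two circuit can be made part of a 3-$\cnf$ using one auxiliary variable and $O(1)$ clauses per gate \cite{tse}, and that $b$ bits can be summed with $O(b)$ gates. This already shows how abruptly the answer changes at width three.

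\begin{prp}\label{three}
For all large $n$ there is a $3$-$\dnf$ on $n$ variables with $(2+o(1))n$ terms and at least $3^{n-O(\sqrt{n\log n})}$ prime implicants.
\end{prp}

\begin{pf}
We encode the block function used in \cite{tal}. Take $r$ blocks of $b$ variables $x_{ij}$, where $3$ divides $b$, and let $g=1$ if every block has between $b/3$ and $2b/3$ ones. A restriction with exactly $b/3$ zeros, ones and stars in each block is a prime implicant. So $g$ has at least $3^{rb}2^{-O(r\log b)}$ of them.

Introduce variables $s_1,\ldots,s_r$ and $y_1,\ldots,y_b$, and the $2rb$ clauses of width three that express $s_i\to(y_j=x_{ij})$. Add a circuit of size $O(r+b)$ requiring that some $s_i$ is true and that $\sum_j y_j\notin[b/3,2b/3]$. This is an encoding of $\neg g$ with $rb+O(r+b)$ variables in all. Take $b=\Theta(\sqrt{n\log n})$ and the largest $r$ for which this total is at most $n$. Then $rb=n-O(b)$ and $r\log b=O(b)$, and (\ref{enc}) gives the claim. \qed
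\end{pf}

In particular, listing the prime implicates of a 3-$\cnf$ can require $3^{n-o(n)}$ steps, even if the formula has linearly many clauses. Our main result removes the logarithm from width four onwards, proves a matching bound in the other direction, and follows the saving as $k$ grows.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that for all large $n$ and all $4\le k\le n$,
\[
c\left(\frac{\sqrt n}{9^{k}}+\log n\right)\;\le\;\delta(n,k)\;\le\;C\left(\frac{\sqrt n}{1.01^{k}}+\log n\right).
\]
The second inequality is witnessed by a $k$-$\dnf$ with at most $n^C$ terms. The first inequality also holds for $k=3$.
\end{thm}

Thus $p(n,k)=3^{n-\Theta(\sqrt n)}$ for every fixed $k\ge4$. The saving is still $n^{\Omega(1)}$ for $k\le 0.1\log n$. For $k\ge35\log n$, a $k$-$\dnf$ of polynomial size comes within a polynomial factor of the maximum over all Boolean functions.

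\section{Proof of Theorem \ref{main}}

We construct the formulas first, for $k=4$ and then for larger $k$, and afterwards prove the upper bound on $p(n,k)$.

\paragraph{The lower bound for width four}
Proposition \ref{three} loses $\Theta(\log b)$ bits per block, because it prescribes the weights in every block. The same loss occurs in the classical depth-3 circuits for Majority. There Lecomte and Ramakrishnan \cite{lr} avoided it by constraining the block weights relative to one another, and we borrow that plan. Their tests are congruences, which do not survive the freeing of many variables, so we need monotone tests instead. The test for a block will add its exact weight to estimates of the weights of the surrounding blocks. Larger surroundings are estimated more crudely and with fewer auxiliary variables, by means of the following device.

\begin{dfn}
A {\it gauge} on a set $U$ of positions consists of a 4-$\cnf$, some of whose variables spell a nonnegative integer {\it output} in binary, and a set of triples $(y,y',i)$, where $y,y'$ are variables and $i\in U$. An assignment {\it points at} $i$ if it makes $y$ and $y'$ true for some triple $(y,y',i)$. We require that some satisfying assignment points at nothing. The {\it reading} $\gamma(I)$ of a set $I\subseteq U$ is the largest output of a satisfying assignment that points only at elements of $I$. The {\it size} of the gauge is its number of variables.
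\end{dfn}

Readings are monotone: if $I\subseteq I'$, then $\gamma(I)\le\gamma(I')$. We build a gauge by counting small subsets of $I$ approximately through hashing, as in \cite{sto,fm}. The hash functions come from the following result.

\begin{thm}[Ishai, Kushilevitz, Ostrovsky, Sahai \cite{ikos}]\label{hash}
For every $N$ there is a distribution on functions $H:\{0,1\}^N\to\{0,1\}^N$, each computable by a circuit of size $O(N)$, under which the values at any two distinct points are uniform and independent.
\end{thm}

\begin{lm}\label{gauge}
Let $Q$ and $M$ be powers of two with $Q\ge1$ and $M\ge128Q$. Let $I$ contain each of $M$ positions independently with probability $2/3$. There is a gauge of size $O(M/\sqrt Q)$ on these positions, with outputs at most $M$, such that $\E\,\bigl|\gamma(I)-|I|\bigr|=O(Q)$.
\end{lm}

\begin{pf}
Put $\ell=M/(128Q)$. We first give many of the $\ell$-subsets of the positions a short code.

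Split $1,\ldots,M$ into intervals of length $Q$ and attach these to the leaves of a complete binary tree. The {\it range} of a node of height $d$ consists of the $2^dQ$ positions below it. Each node can hold one position. Given an $\ell$-set $A$, insert its elements in increasing order, each into the lowest empty node whose range contains it. This is the parking procedure on a tree \cite{lp}. We say that $A$ {\it fits} if all insertions succeed. Let $Z(I)$ be the number of fitting $\ell$-subsets of $I$. We claim that
\begin{equation}\label{fit}
\frac12\binom{|I|}{\ell}\le Z(I)\le\binom{|I|}{\ell}\qquad\text{whenever } |I|\ge M/2.
\end{equation}
A uniformly random $\ell$-subset $A$ of $I$ contains any $j$ given positions with probability at most $(\ell/|I|)^j\le(64Q)^{-j}$. When an insertion first fails, the root is occupied. Let $K$ be the connected component of occupied nodes that contains the root, and let $j=|K|$. An element held in $K$ found all lower nodes on its path occupied, so its leaf lies in $K$. Hence $A$ contains $j$ of the at most $jQ$ positions whose leaves lie in $K$. There are at most $4^j$ choices of $K$ with $j$ nodes. So the probability of failure is at most
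\[
\sum_{j\ge1}4^j\binom{jQ}{j}(64Q)^{-j}\le\sum_{j\ge1}(e/16)^j<\frac12,
\]
which proves (\ref{fit}).

Arrange the range of each node of height $d$ in a full rectangular grid whose two sides sum to at most $3\sqrt{2^dQ}$. As in the product encoding of \cite{chen}, give the node one variable for each row and one for each column. For every cell, the gauge gets the triple formed by its row variable, its column variable and its position. The number of these variables is
\[
N\le\sum_{d\ge0}\frac{M}{2^dQ}\cdot3\sqrt{2^dQ}=O(M/\sqrt Q).
\]
The {\it code} of a fitting set $A$ is the vector in $\{0,1\}^N$ that marks, at each occupied node, the row and column of the position it holds. It points exactly at the elements of $A$, so distinct sets have distinct codes. Consider two conditions on a vector in $\{0,1\}^N$.
\begin{enumerate}
\item[(a)] Each node has either no true variable, or exactly one true row and one true column. The number of nodes of the second kind is $0$ or $\ell$.
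\item[(b)] If a node holds $i$, then every node strictly below it whose range contains $i$ holds a position smaller than $i$.
\end{enumerate}
The zero vector and all codes satisfy (a) and (b). Conversely, take a nonzero vector that satisfies them. By (b) its $\ell$ positions are distinct. Inserting them in increasing order puts each one into the node that holds it, by (b) and induction. So the vector is a code.

Condition (a) is checked by a circuit of size $O(N)$, which also computes a bit for each node telling whether it is occupied. The statement that a node holds $i$ is a conjunction of two variables. So (b) can be written with no further variables: clauses of width three say that the lower node is occupied, and clauses of width four forbid it to hold any $i'\ge i$.

We now define the output. For integers $\ell\le w\le M$ let $\lambda(w)=\log\binom w\ell$. For $w>\ell$ we have
\begin{equation}\label{slope}
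\lambda(w)-\lambda(w-1)=-\log(1-\ell/w)\ge\ell/M=1/(128Q).
\end{equation}
Let $\omega(z)$ be the least $w$ minimizing $|\lambda(w)-z|$. This is a nondecreasing function of $z$. Draw $H$ as in Theorem \ref{hash}, and let $z(A)$ be the number of leading zeros in the hash of the code of $A$. The output is $\omega(z(A))$ on the code of $A$, and $0$ on the zero vector. A circuit of size $O(N)$ computes one indicator bit for the zero vector and one for each of the $N+1$ possible values of $z(A)$. Clauses of width two then force the $O(\log M)$ output bits. Since $M/\sqrt Q\ge\sqrt M$, the gauge has size $O(M/\sqrt Q)$.

It remains to bound the error. Fix $I$ with $|I|\ge M/2$ and write $Z=Z(I)$, so that $1\le Z\le 2^N$. Let $R$ be the maximum of $z(A)$ over the fitting sets $A\subseteq I$. Then $\gamma(I)=\omega(R)$. For integers $0\le i\le N$, the union bound gives $\Pr_H[R\ge i]\le Z2^{-i}$, while pairwise independence and Chebyshev's inequality give $\Pr_H[R<i]\le2^i/Z$. Hence $\E_H|R-\log Z|=O(1)$, and by (\ref{fit}) also $\E_H|R-\lambda(|I|)|=O(1)$. From (\ref{slope}) and the choice of $\omega$ we get
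\[
\bigl|\gamma(I)-|I|\bigr|\le128Q\,\bigl|\lambda(\omega(R))-\lambda(|I|)\bigr|\le256Q\,\bigl|R-\lambda(|I|)\bigr|.
\]
By Hoeffding's inequality, the sets with $|I|<M/2$ contribute at most $Me^{-M/18}=O(1)$ to the expected error. So the expected error over $H$ and $I$ is $O(Q)$, and some fixed $H$ does at least as well. \qed
\end{pf}

\begin{lm}\label{four}
For all large $n$ and all $b$ with $\sqrt n\le b\le n$ there is a function $g$ of $n$ variables such that
\begin{enumerate}
\item $g$ has at least $3^n2^{-O(n/b+\log n)}$ prime implicants that leave at least $n/4$ variables free, and
\item $\neg g$ has a $4$-$\cnf$ encoding with $O(b)$ auxiliary variables.
\end{enumerate}
\end{lm}

\begin{pf}
Round $b$ up to a power of two. Put $h=\lceil\log\log n\rceil$, and let $r$ be the least multiple of $2^h$ with $rb\ge n$. Then $r\le n/b+2\log n=O(b)$. Split the positions $1,\ldots,rb$ into $r$ blocks of length $b$. The positions beyond $n$ are dummies. For $0\le j\le h$, partition the blocks into {\it groups of level $j$}, each made of $2^j$ consecutive blocks. Two groups are {\it siblings} if together they form a group of the next level. For a block $B$ and $j<h$, let $S_j(B)$ be the sibling of the level $j$ group containing $B$. Then $B,S_0(B),\ldots,S_{h-1}(B)$ partition the level $h$ group $\widehat B$ containing $B$.

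For $j<h$ let $\Gamma_j$ be the gauge of Lemma \ref{gauge} with $M=2^jb$ and $Q=16^j$. The lemma applies because $b\ge128\cdot8^h$ for large $n$, and $\Gamma_j$ has size $O(b/2^j)$. For a group $S$ of level $j$, identify $S$ with the positions of $\Gamma_j$ in order. Let $\gamma_S(I)$ be the reading of $I\cap S$, and let $\varepsilon_S(I)=\gamma_S(I)-|I\cap S|$ be its error. Define
\begin{equation}\label{score}
w_B(I)=|I\cap B|+\sum_{j<h}\gamma_{S_j(B)}(I)=|I\cap\widehat B|+\sum_{j<h}\varepsilon_{S_j(B)}(I).
\end{equation}
By the first expression, $w_B$ is monotone, and it grows by exactly one when a new position of $B$ is added to $I$.

The second expression shows that the vector $(w_B(I))_B$ has small entropy when $I$ contains each position independently with probability $2/3$. An integer random variable $X$ has entropy at most $\log(1+\E|X|)+O(1)$. So each of the $r/2^j$ errors at level $j$ has entropy at most $4j+O(1)$. As $2^h\ge\log n$, the entropy of the vector is at most
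\begin{equation}\label{entropy}
\frac{r}{2^h}\log(2^hb+1)+\sum_{j<h}\frac r{2^j}\bigl(4j+O(1)\bigr)=O(r).
\end{equation}

Let $\rho$ be a uniformly random restriction of all $rb$ positions. For $\alpha\in\{0,1\}$ put $I^\alpha(\rho)=\{i:\rho_i\in\{\alpha,*\}\}$, and let $W(\rho)$ be the vector of the $2r$ numbers $w_B(I^\alpha(\rho))$. Each of the two sets has the distribution just considered, so $W(\rho)$ has entropy $O(r)$ by (\ref{entropy}). Apply Markov's inequality to minus the logarithm of the probability of the value taken by $W$. It shows that some set of $2^{O(r)}$ vectors contains $W(\rho)$ with probability at least $3/4$. Also with probability at least $3/4$, at least $n/4$ of the first $n$ positions are free. Hence there is a vector $T=(T_{B,\alpha})$ such that, with probability $2^{-O(r)}$, we have $W(\rho)=T$ and at least $n/4$ of the first $n$ positions are free. Choose symbols for the dummy positions so that the conditional probability of this event is no smaller. From now on every restriction or assignment of $x_1,\ldots,x_n$ is padded with these symbols.

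Let $g(x)=1$ if and only if $W(x)\le T$ in every coordinate. For $x\in\rho$ we have $I^\alpha(x)\subseteq I^\alpha(\rho)$, with equality when $x$ gives all free variables the value $\alpha$. By monotonicity, $\rho$ is an implicant of $g$ if and only if $W(\rho)\le T$. Suppose that $W(\rho)=T$. Freeing a variable of block $B$ that has value $1-\alpha$ adds its position to $I^\alpha(\rho)$, which raises $w_B$ above $T_{B,\alpha}$. So $\rho$ is a prime implicant, and item 1 follows.

The encoding uses $2r$ selector variables $s_{B,\alpha}$, variables $u_1,\ldots,u_b$, an integer $\theta$ of $O(\log n)$ bits, and a single copy of each $\Gamma_j$. For a group $S$, let $[S,i,\alpha]$ be the statement that the $i$th position of $S$ lies in $I^\alpha(x)$. This is a literal, or a constant if the position is a dummy. For every $B$ and $\alpha$ we include the clauses
\begin{align*}
s_{B,\alpha}\wedge u_i&\to[B,i,\alpha] &&\text{for } 1\le i\le b,\\
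s_{B,\alpha}\wedge y\wedge y'&\to[S_j(B),i,\alpha] &&\text{for $j<h$ and each triple $(y,y',i)$ of $\Gamma_j$},
\end{align*}
together with clauses of width two expressing $s_{B,\alpha}\to(\theta=T_{B,\alpha})$. Finally, a circuit of size $O(r+b+h\log n)$ requires that exactly one selector is true, and that $\sum_iu_i$ plus the outputs of the gauges exceeds $\theta$.

When $s_{B,\alpha}$ is the true selector, the largest value of this sum allowed by the clauses is $w_B(I^\alpha(x))$, by (\ref{score}). So the formula can be satisfied exactly when $g(x)=0$. Its width is four, and it has $O(b)+\sum_jO(b/2^j)=O(b)$ auxiliary variables. \qed
\end{pf}

Taking $b=\sqrt n$ and using (\ref{enc}), we get a 4-$\dnf$ on $n+O(\sqrt n)$ variables with $3^{n-O(\sqrt n)}$ prime implicants. It follows that $\delta(n,4)=O(\sqrt n)$.

\paragraph{The lower bound for larger width}
Each auxiliary variable costs a factor of 3, because it has to be free. With wider terms we can do without auxiliary variables. We take two copies of $g$, and let each draw its auxiliary bits from parities of the variables of the other.

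Let $k\ge5$, and let $c_0\ge1$ be a constant such that Lemma \ref{four} uses at most $c_0b$ auxiliary variables. Put
\[
q=\min\left\{\left\lfloor\frac{k-1}4\right\rfloor,\lceil6\log n\rceil\right\},\qquad
b=\min\left\{\sqrt n\,(8/7)^{q/2},\ \frac n{8c_0q}\right\}.
\]
For large $n$ we have $\sqrt n\le b\le n$. Take $g$ and its encoding $F(x,y)$ from Lemma \ref{four}. The number $a$ of auxiliary variables satisfies $aq\le n/8$.

Choose disjoint $q$-sets $P_1,\ldots,P_a$ of the variables of $g$ by drawing variables at random without replacement. Call a restriction {\it flexible} if it has a free variable in every $P_i$. If $\rho$ has at least $n/4$ free variables, then each draw is free with probability at least $1/8$, whatever the earlier draws were. So $\rho$ is flexible with probability at least
\[
\bigl(1-(7/8)^q\bigr)^a\ge\exp\bigl(-3a(7/8)^q\bigr).
\]
We can therefore fix the sets so that $g$ has $3^n2^{-D}$ flexible prime implicants, where
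\[
D=O\bigl(n/b+\log n+b(7/8)^q\bigr)=O\bigl(\sqrt n\,(7/8)^{q/2}+\log n\bigr).
\]

Let $\pi(x)\in\{0,1\}^a$ list the parities of $x$ on $P_1,\ldots,P_a$. On $2n+1$ variables define
\[
F^*(x,x',s)=\bigl(s\vee F(x,\pi(x'))\bigr)\wedge\bigl(\overline s\vee F(x',\pi(x))\bigr).
\]
Each of the $O(n^4)$ clauses of $F$ gives two constraints, each on at most $4q+1\le k$ variables. So $F^*$ can be written as a $k$-$\cnf$ with $O(n^42^{4q})=n^{O(1)}$ clauses.

The map $\pi$ sends every flexible subcube onto $\{0,1\}^a$. Hence, for flexible $\rho$ and $\rho'$, the restriction $(\rho,\rho',*)$ is an implicant of $\neg F^*$ if and only if both $\rho$ and $\rho'$ are implicants of $g$. Freeing a variable preserves flexibility. So every pair of flexible prime implicants of $g$ gives a prime implicant of $\neg F^*$, and $\delta(2n+1,k)\le2D+\log3$.

If $q=\lceil6\log n\rceil$, then $\sqrt n\,(7/8)^{q/2}\le1$. Otherwise $q\ge k/4-1$, and $(7/8)^{q/2}=O(1.01^{-k})$ because $(8/7)^{1/8}>1.01$. One unused variable takes care of an even number of variables. This proves the second inequality of Theorem \ref{main}.

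\paragraph{The upper bound}
We show that, with few exceptions, the prime implicants of a $k$-$\dnf$ are also prime implicants of a single $\cnf$ of width $2^{O(k)}\sqrt n$. We then apply the coding bound of Moss\'e, Sha and Tan. For completeness we prove the version of their bound that we use.

\begin{lm}[cf.\ \cite{mst}]\label{coding}
For every $L\ge1$ we have $m(n,L)\le3^n\bigl(e^{-n/18}+3^{-n/(2L)}\bigr)$.
\end{lm}

\begin{pf}
Given an $L$-$\cnf$, build a restriction by visiting the variables in a random order. If the current variable is the last unvisited variable of a clause with no true literal, it is {\it forced}, and we set it to satisfy the first such clause. Otherwise we give it a uniformly random symbol from $\{0,1,*\}$.

Let $\rho$ be a prime implicant. As long as the process agrees with $\rho$, forced steps agree with $\rho$ too, and every fixed variable that comes last in its critical clause is forced. The expected number of these variables is at least $|\rho|/L$. By convexity, $\rho$ is produced with probability at least $3^{-n+|\rho|/L}$. So at most $3^{n-n/(2L)}$ prime implicants have $|\rho|\ge n/2$. By Hoeffding's inequality, at most $3^ne^{-n/18}$ restrictions have $|\rho|<n/2$. \qed
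\end{pf}

The main step is to show that a random restriction is unlikely to meet any long prime implicant of a $k$-$\cnf$. This is in the spirit of the switching lemmas for small restrictions \cite{sbi,raz15}. The proof uses Razborov's encoding method \cite{raz95}, with a decoder that repairs falsified clauses one at a time.

Let $F$ be a $k$-$\cnf$ with its clauses in a fixed order, and let $x$ satisfy $F$. A {\it chain} at $x$ is a sequence of distinct variables $v_1,\ldots,v_\ell$ in which each $v_i$ has a critical clause at $x$ containing no $v_j$ with $j>i$. Let $\mu$ be the product distribution on restrictions that gives each variable the symbols $0,1,*$ with probabilities $1/6,1/6,2/3$.

\begin{prp}\label{chain}
Let $t\ge1$ be an integer and $\ell=2k8^kt$. A restriction drawn from $\mu$ contains a satisfying assignment of $F$ with a chain of length $\ell$ with probability at most $2^{-t}$.
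\end{prp}

\begin{pf}
Let $\mathcal C$ be the set of these restrictions. For each $\sigma\in\mathcal C$ fix a suitable $x\in\sigma$ and a chain $v_1,\ldots,v_\ell$. Flipping any nonempty set of chain variables in $x$ falsifies $F$, because it falsifies the critical clause of the flipped variable of least index.

Let $J$ be a set of $t$ chain variables, and obtain $x^0$ from $x$ by flipping $J$. For $i=1,\ldots,t$, let $C_i$ be the first clause falsified by $x^{i-1}$, which exists by the preceding remark. Since $x$ satisfies $C_i$, this clause has a variable on which $x^{i-1}$ and $x$ differ. Flip the first such variable to obtain $x^i$. Then $x^t=x$.

Let $V$ be the set of variables of $C_1,\ldots,C_t$, so that $J\subseteq V$ and $|V|\le kt$. Let $\sigma^i$ agree with $x^i$ on $V$ and with $\sigma$ elsewhere. Note that $x^i\in\sigma^i$. We describe the pair $(\sigma,J)$ by $\sigma^0$ together with some advice. For each $i$, the advice tells which literal of $C_i$ was flipped and which literals of $C_i$ are free in $\sigma$. There are at most $(k2^k)^t$ advice strings.

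This description determines $(\sigma,J)$. Indeed, $\sigma^{i-1}$ makes all literals of $C_i$ false. It does not do so for an earlier clause, since $x^{i-1}\in\sigma^{i-1}$ would falsify that clause too. So $\sigma^{i-1}$ determines $C_i$, and the advice then gives $\sigma^i$. The flipped variables form $J$, and $\sigma$ is obtained from $\sigma^t$ by freeing the variables listed in the advice.

The restriction $\sigma^0$ has at most $kt$ fewer stars than $\sigma$, so $\mu(\sigma)\le4^{kt}\mu(\sigma^0)$. Summing over all pairs $(\sigma,J)$ gives
\[
\binom\ell t\,\mu(\mathcal C)\le(k2^k)^t\,4^{kt}=(k8^k)^t.
\]
Since $\binom\ell t\ge(\ell/t)^t=(2k8^k)^t$, the claim follows. \qed
\end{pf}

\begin{lm}\label{long}
Let $F$ be a $k$-$\cnf$, let $t\ge1$ be an integer and let $L=k^2\,32^k\,t$. At most $k4^k2^{-t}\cdot3^n$ restrictions meet a prime implicant $\tau$ of $F$ with $|\tau|\ge L$.
\end{lm}

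\begin{pf}
Suppose that $\rho$ meets such a $\tau$. Obtain $\sigma$ from $\rho$ by freeing each fixed variable independently with probability $1/2$, and let $x$ be a uniformly random point of $\sigma\cap\tau$. Then $x$ satisfies $F$. The coordinates of $x$ that are free in $\tau$ are independent, and each takes either value with probability at least $1/4$. Independently, order the variables at random.

For every variable $v$ fixed by $\tau$ choose a critical clause $C_v$ with respect to $\tau$. Call $v$ {\it good} if $C_v$ is also critical for $v$ at $x$, and $v$ comes last among the variables of $C_v$. This happens with probability at least $\beta=4^{-(k-1)}/k$. The number of good variables is at most $|\tau|$ and has mean at least $\beta|\tau|$. So with probability at least $\beta/2$ it is at least
\[
\beta|\tau|/2\ge\beta L/2=2k8^kt.
\]
Listed in the chosen order, the good variables form a chain at $x$. Thus $\sigma$ has the property in Proposition \ref{chain} with probability at least $\beta/2$.

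If $\rho$ is uniformly random, then $\sigma$ has distribution $\mu$. By Proposition \ref{chain}, the fraction of restrictions that meet such a $\tau$ is at most $(2/\beta)2^{-t}\le k4^k2^{-t}$. \qed
\end{pf}

Now let $f$ be a $k$-$\dnf$, let $F=\neg f$, and let $t$ and $L$ be as in Lemma \ref{long}. Call a prime implicant $\tau$ of $F$ {\it short} if $|\tau|<L$, and {\it long} otherwise. Let $G$ be the $L$-$\cnf$ whose clauses are the negations of the short ones. A restriction is an implicant of $f$ if and only if it meets no prime implicant of $F$. It is an implicant of $G$ if and only if it meets no short one.

Hence every prime implicant $\rho$ of $f$ is an implicant of $G$. If it is not prime for $G$, then freeing one of its variables gives a restriction $\rho'$ that is an implicant of $G$ but not of $f$. This $\rho'$ meets a long prime implicant of $F$, and each $\rho'$ arises from at most $2n$ restrictions $\rho$. Lemmas \ref{coding} and \ref{long} now give
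\begin{equation}\label{final}
\frac{p(n,k)}{3^n}\le e^{-n/18}+3^{-n/(2L)}+2nk4^k2^{-t}.
\end{equation}

Put $\Delta=\sqrt n/(k6^k)$, so that $\Delta\ge\sqrt n/9^k$. If $\Delta\le4\log n$, the bound $O(3^n/\sqrt n)$ of \cite{cm} already gives $\delta(n,k)=\Omega(\Delta+\log n)$. Otherwise take $t=\lceil\Delta\rceil\le2\Delta$. Then
\[
\frac n{2L}\ge\frac{n}{4k^2\,36^k\,\Delta}=\frac\Delta4
\qquad\text{and}\qquad
2nk4^k2^{-t}\le2n^{3/2}2^{-\Delta}\le2\cdot2^{-5\Delta/8}.
\]
As $\Delta\le n$, inequality (\ref{final}) yields $\delta(n,k)=\Omega(\Delta)=\Omega(\Delta+\log n)$. This argument applies to every $k\ge3$, and the proof of Theorem \ref{main} is complete.

\section{Concluding Remarks}

For fixed $k\ge4$ the saving $\delta(n,k)$ is now known up to a constant factor. For $k=3$ we have placed it only between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. Our construction does not carry over directly to this case, because a gauge addresses a variable through a selector, a row and a column, which takes a clause of width four. We do not know whether $\delta(n,3)/\sqrt n$ is bounded. The bases $1.01$ and $9$ in Theorem \ref{main} were not optimized, and the true rate of decay in $k$ is also open. Finally, Proposition \ref{three} is explicit, whereas Lemma \ref{four} chooses its hash functions and thresholds by averaging. An explicit 4-$\dnf$ with $3^{n-O(\sqrt n)}$ prime implicants remains to be found.

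\end{document}
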